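\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\comp}{\bullet}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\len}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\cl}{cl}

\title{Two Words for Universal Approximation:\\ Mapping Compositions of Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network can be read as a sentence whose words are its layers. Cai (2024) showed that a vocabulary of $O(d^2)$ fixed flow maps suffices to approximate every orientation-preserving diffeomorphism of $\R^d$ on compact sets, but gave no bound on the length of the sentences. In this article, we attain the smallest vocabulary and the optimal order of length simultaneously. For each $d\ge2$ we give \emph{two} explicit flow maps, one linear and one containing a single leaky-ReLU. Every orientation-preserving $C^s$ diffeomorphism, $s\ge1$, is approximated on a compact domain with uniform error $\varepsilon$ by a composition of $O(\varepsilon^{-d/s})$ copies of them. The same length suffices for an arbitrary $C^s$ mapping, $s>0$, in the $L^p$ norm. No inverses, extra dimensions or real parameters are used, and there is no logarithmic loss. One word is never enough for uniform approximation, and no finite vocabulary has a better order of length.
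\end{abstract}

\section{Introduction}

In the usual universal approximation theorems, the target function is encoded in real weights. \citet{Cai} proposed a model in which it is encoded only in the order of the layers. One fixes a finite set of mappings of $\R^d$, called the \emph{vocabulary}, and composes its \emph{words} into \emph{sentences}. The main theorem of that paper provides $4d^2+12d$ flow maps whose sentences approximate every orientation-preserving (OP) diffeomorphism uniformly on compact sets. For $d\ge2$, they therefore approximate every continuous mapping in $L^p$.

The model has two costs: the number of words and the length of a sentence. The conclusion of \citet{Cai} points out that the constructed vocabulary is not optimal and that its sentences may be very long. One might expect a trade-off between the two costs. This suggests a question: \emph{can the smallest vocabulary also have the shortest sentences?}

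We show that it can, up to a constant factor in the length. Describing a $C^s$ mapping to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-d/s}$ bits. We construct two piecewise linear flow maps whose sentences spend a bounded number of words on each bit. Table~\ref{tab:main} summarizes the results.

\begin{table}[ht]
\centering
\caption{Vocabulary size and sentence length for accuracy $\varepsilon$ in dimension $d\ge2$.}\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
 & \citet{Cai} & This paper & Lower bound\\
\midrule
Number of words (uniform norm) & $4d^2+12d$ & $2$ & $2$\\
Length, $C^s$ diffeomorphisms, uniform norm & no bound & $O(\varepsilon^{-d/s})$ & $c\,\varepsilon^{-d/s}$\\
Length, $C^s$ mappings, $L^p$ norm & no bound & $O(\varepsilon^{-d/s})$ & $c\,\varepsilon^{-d/s}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item We give two explicit flow maps that uniformly approximate OP diffeomorphisms of class $C^s$ with sentences of length $O(\varepsilon^{-d/s})$. The same pair works for all $s\ge1$ and all compact domains (Theorem~\ref{th:main}).
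\item We obtain the same length for the $L^p$ approximation of mappings that need not be invertible, for all $s>0$ (Theorem~\ref{th:Lp}). Both rates are optimal (Theorem~\ref{th:lower}).
\item We prove these rates for the original vocabulary of \citet{Cai} as well, even after deleting the half of its words that have irrational flow time (Theorem~\ref{th:V}).
\end{enumerate}

\subsection{Related works}

\textbf{Approximation by flows.}
The closest work is \citet{Cai}, whose Theorems 2.2 and 2.6 and Corollary 2.3 we strengthen. \citet{DuanCai} showed that the flows of all affine fields and the ReLU field are universal for $d\ge2$, and \citet{CaiTai} characterized the fields that can replace ReLU. These results are qualitative and use a continuum of flow maps. Quantitative results measure the number of real parameters of a neural ODE \citep{RK} or the total flow time \citep{CLLS}, rather than length over a fixed finite vocabulary.

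\medskip\noindent\textbf{Few generators.}
Dense semigroups and groups with two generators are known in several settings, including continuous self-maps of the line \citep{Subbiah}, homeomorphisms of the interval \citep{AC} and holomorphic automorphisms \citep{AW}. A classical device is to store a dense sequence of targets inside one generator. Our words store no such list, since they have one and two affine pieces, respectively. For finite-dimensional groups such as $SU(n)$, length bounds are given by the Solovay--Kitaev theorem \citep{DN}. We share with it the idea of repeatedly correcting a residual.

\medskip\noindent\textbf{Rates and bit complexity.}
The order $\varepsilon^{-d/s}$ is the metric entropy of a ball in $C^s$ \citep{KT}, and our lower bound on length is the standard counting argument. Networks with finitely many weight values were studied by \citet{GL}. Optimal bit counts were obtained by \citet{OSB} for Lipschitz functions of one variable and by \citet{CWW} for H\"older exponents at most one. \citet{ZLZ} reach error $O(r^{-1/d})$ for Lipschitz functions by repeating one block $r$ times, with real weights that depend on the target and on $r$. These network models allow non-invertible layers and spare neurons. In our setting, every layer is one of two fixed homeomorphisms of $\R^d$.

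\medskip\noindent\textbf{Folding and reversible computation.}
Our construction adapts several known ideas. Folding the input to create exponentially many pieces is familiar from \citet{Montufar}, \citet{Telgarsky} and \citet{Yarotsky}; we need an invertible version of it. Computing into a second register and erasing the first is due to \citet{Bennett}. Sharing an expensive computation among many table entries follows the spirit of \citet{Lupanov}. Our factorization of the exponential resembles digit-by-digit algorithms for elementary functions \citep{Walther}.

\subsection{Outline}
Section~\ref{sec:main} states the results and explains the plan of the proof. Sections~\ref{sec:one} and~\ref{sec:two} present the two parts of the construction, and Section~\ref{sec:end} discusses its limits. Complete proofs are in the Appendix.

\section{Notations and main results}\label{sec:main}

\subsection{Preliminaries}

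We use the maximum norm on $\R^d$ and write $B_R=[-R,R]^d$. A compact domain is a compact set with nonempty interior. Unless stated otherwise, $d\ge2$. The set $\Diff(\R^d)$ consists of the $C^1$ diffeomorphisms of $\R^d$ with positive Jacobian, and $\phi^\tau_v$ is the time-$\tau$ flow map of $\dot x=v(x)$.

For non-integer $s$, a $C^s$ function has derivatives of order $\lfloor s\rfloor$ that are locally H\"older with exponent $s-\lfloor s\rfloor$. The norm $\|\cdot\|_{C^s}$ is taken over the whole space. A family of functions is \emph{smoothly bounded} if it is bounded in $\|\cdot\|_{C^r}$ for every integer $r$.

We often use the following consequence of the chain rule and the inverse function theorem. If $s\ge1$, $v\in C^s$ and $\Lip v\le1/2$, then $\id+v\in\Diff(\R^d)$ and
\begin{equation}\label{eq:chain}
\|U\circ(\id+v)^{-1}\|_{C^s}\le C\|U\|_{C^s},
\end{equation}
where $C$ depends only on $d$, $s$ and a bound for $\|Dv\|_{C^{s-1}}$.

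\subsection{Notations}

Following \citet{Cai}, we write $F\comp G=G\circ F$. A sentence of length $n\ge0$ over a vocabulary $V$ is a map $\phi_1\comp\cdots\comp\phi_n$ with $\phi_i\in V$. The generalized leaky-ReLU $\sigma_{\alpha,\beta}(x)$ equals $\alpha x$ for $x<0$ and $\beta x$ for $x\ge0$.

The symbol $[x_i\leftarrow h(x)]$ denotes the map of $\R^d$ that replaces the $i$-th coordinate by $h(x)$ and keeps the others. The clamp $\cl_r$ is the projection onto $[-r,r]$, applied to each coordinate. For a fixed vocabulary, set
\[
\len(F,R,\rho)=\min\Big\{n : \text{some sentence $\Phi$ of length $n$ has }\sup_{B_R}\|F-\Phi\|\le\rho\Big\},
\]
with $\min\emptyset=\infty$. We abbreviate $\len(F,R)=\len(F,R,1/R)$. A bound $R^{o(1)}$ means a bound $C_\eta R^\eta$ for every $\eta>0$ and all $R\ge2$.

\subsection{Main theorem}

Let $m=2(d-1)$ and $\kappa=3^{1/(18m)}$. Our vocabulary is $W=\{a,b\}$, where
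\begin{align}
a(x)&=\Big(\frac{\sqrt3x_1-x_2}{2\kappa},\ \frac{x_1+\sqrt3x_2}{2\kappa},\ x_3,\dots,x_d\Big),\\
b(x)&=\big(\sigma_{1,3^{1/m}}(x_1),\ 1+(-1)^dx_d,\ x_2,\dots,x_{d-1}\big).
\end{align}
For $d=2$, the second word is $b(x)=(\sigma_{1,\sqrt3}(x_1),x_2+1)$.

The word $a$ rotates a plane by $\pi/6$ and contracts it, so it is the flow map of a linear field. On $x_2,\dots,x_d$, the word $b$ is an OP Euclidean motion, and every such motion is the flow map of an affine field. Hence $b$ is the time-one flow map of an affine field plus $\frac{\ln3}{m}\ReLU(x_1)e_1$. Both words belong to the closure of $\Diff(\R^d)$.

For $s\ge1$, let $\mathcal D^s=\{\id+u:\|u\|_{C^s}\le1,\ \Lip u\le1/2\}\subset\Diff(\R^d)$.

\begin{theorem}\label{th:main}
Let $d\ge2$, $s\ge1$, let $\Omega\subset\R^d$ be a compact domain, and let $\Psi\in\Diff(\R^d)$ be of class $C^s$. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, some $\phi_1,\dots,\phi_n\in W$ with $n\le C\varepsilon^{-d/s}$ satisfy
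\[
\|\Psi(x)-(\phi_1\comp\cdots\comp\phi_n)(x)\|\le\varepsilon,\qquad\forall x\in\Omega.
\]
For $\Psi\in\mathcal D^s$, the constant depends only on $d$, $s$ and $\Omega$.
\end{theorem}

\begin{theorem}\label{th:Lp}
Let $d\ge2$, $s>0$, $p\in[1,\infty)$, $A\ge1$, and let $\Omega\subset\R^d$ be a compact domain. There is a constant $C$ such that, for every $f:\R^d\to\R^d$ with $\|f\|_{C^s}\le A$ and every $\varepsilon\in(0,1)$, some sentence $\Phi$ over $W$ of length at most $C\varepsilon^{-d/s}$ satisfies $\|f-\Phi\|_{L^p(\Omega)}\le\varepsilon$.
\end{theorem}

In the terminology of \citet{Cai}, the sentences over $W$ thus have the $C$-UAP for $\Diff(\R^d)$. Since smooth maps are dense, they also have the $L^p$-UAP for $C(\R^d,\R^d)$. The next theorem shows that our bounds are sharp.

\begin{theorem}\label{th:lower}
Let $\Omega\subset\R^d$ be a compact domain, $d\ge1$, and let $V\subset C(\R^d,\R^d)$ be finite.
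\begin{enumerate}
\item If the sentences over $V$ approximate every member of $\Diff(\R^d)$ uniformly on $\Omega$, then $|V|\ge2$.
\item Suppose that the sentences of length at most $L$ approximate within $\varepsilon$ either every member of $\mathcal D^s$ uniformly on $\Omega$, or every $f$ with $\|f\|_{C^s}\le1$ in $L^p(\Omega)$. If $\varepsilon<\varepsilon_0$, then $L\ln(|V|+1)\ge c\,\varepsilon^{-d/s}$. Here $c,\varepsilon_0>0$ depend only on $d,s,p,\Omega$.
\end{enumerate}
\end{theorem}

The vocabulary of \citet{Cai} consists of the flow maps at times $1$ and $\sqrt2$ of the fields $\pm e_i$, $\pm x_je_i$, $\pm\sigma_{1,0}(x_i)e_i$ and $\pm\sigma_{0,1}(x_i)e_i$. Let $V_1$ be the set of those with time $1$.

\begin{theorem}\label{th:V}
Theorems~\ref{th:main} and~\ref{th:Lp} hold with $W$ replaced by $V_1$, or by any vocabulary that is admissible in the sense of Definition~\ref{def:adm}. The constants then also depend on the vocabulary.
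\end{theorem}

\begin{remark}
For $d=1$, two non-explicit flow maps still give universal approximation, but we prove no length bound for them. On the line, increasing words with finitely many affine pieces cannot attain the rate of Theorem~\ref{th:main} when $s>2$. See Appendix~\ref{app:line}.
\end{remark}

\subsection{Sketch of the proof}

At accuracy $\varepsilon$, the target is described by $N^d$ cells, $N\approx\varepsilon^{-1/s}$, with a bounded number of bits in each. We can afford only $O(1)$ words per cell, whereas specifying even one real parameter to the required precision takes about $\ln N$ words. The expensive operations must therefore be shared by many cells. The proof has two parts.

\begin{itemize}
\item[] \textbf{Part 1}: Approximate smooth shears, their periodic repetitions, and smooth changes of one coordinate, with length smaller than any power of the precision.
\item[] \textbf{Part 2}: Apply one smooth map to all cells of a row at once, and protect the cells that should not receive it by a mask costing $O(1)$ words per cell. Then factor the target into such operations, scale by scale.
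\end{itemize}

Errors are controlled by a quantitative form of Lemma 2.7 of \citet{Cai}. It requires Lipschitz bounds for the target factors only, and none for the sentences that replace them.

\begin{lemma}\label{lem:comp}
Let $F=F_1\comp\cdots\comp F_n$ and $\Lambda\ge1$. Suppose that every $F_i\comp\cdots\comp F_k$ is $\Lambda$-Lipschitz, and that $F_1\comp\cdots\comp F_k$ maps $B_R$ into $B_{R'-1}$ for $0\le k\le n$. If $\Lambda\sum_i\rho_i\le1$, then
\[
\len\Big(F,R,\Lambda\sum_i\rho_i\Big)\le\sum_i\len(F_i,R',\rho_i).
\]
\end{lemma}

In particular, if $n$ is bounded, $R\ge2$, and $\Lip F_i,\|F_i(0)\|\le R^{O(1)}$, then
\begin{equation}\label{eq:poly}
\len(F,R)\le\sum_i\len(F_i,R^{O(1)}).
\end{equation}

\section{Proof of the construction Part 1}\label{sec:one}

\subsection{Phrases and admissible vocabularies}

We reserve the name \emph{phrase} for maps of polylogarithmic cost. A phrase need not be invertible.

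\begin{definition}
Let $c\ge1$ and $\ell\ge2$. A map $F:\R^d\to\R^d$ is a \emph{$(c,\ell)$-phrase} if $\Lip F,\|F(0)\|\le\exp(\ell^c)$ and $\len(F,e^q)\le q^c$ for all $q\ge\ell$.
\end{definition}

We say \emph{$\ell$-phrase} when $c$ depends only on the vocabulary and on the exponents in the hypotheses at hand, and \emph{phrase} when $\ell$ is also bounded. A $(c,\ell^k)$-phrase is a $(ck,\ell)$-phrase, so polynomial changes of $\ell$ are harmless.

\begin{lemma}\label{lem:closure}
(1) A composition of $\ell^{O(1)}$ many $\ell$-phrases is an $\ell$-phrase.
(2) Let $\Lip F,\|F(0)\|\le\exp(\ell^{O(1)})$. If for every $q\ge\ell$ some $q$-phrase is within $e^{-q}$ of $F$ on $B_{e^q}$, then $F$ is an $\ell$-phrase.
\end{lemma}

\begin{definition}\label{def:adm}
A finite vocabulary of continuous maps is \emph{admissible} if there are $\theta>1$ and $\tau,\tau'>0$ with the following properties.
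\begin{itemize}
\item[(A1)] For $i\ne j$, real $|t|\le e^\ell$ and integers $|k|,|n|\le\ell$, the maps
\[
[x_i\leftarrow x_i+t],\qquad[x_i\leftarrow x_i+tx_j],\qquad[x_i\leftarrow\sigma_{\theta^k,\theta^n}(x_i)]
\]
are $\ell$-phrases.
\item[(A2)] The maps $[x_1\leftarrow x_1\pm\tau]$ and $[x_2\leftarrow x_2\pm\tau'\ReLU(x_1)]$ are exactly equal to sentences.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:adm}
The vocabularies $W$ and $V_1$ are admissible.
\end{proposition}

The constants in $W$ have two purposes. The value of $\kappa$ makes a sentence containing both words equal to the identity, so $a^{-1}$ and $b^{-1}$ are sentences. The number $3$ is $\tan(\pi/3)/\tan(\pi/6)$, and this identity produces a linear shear. Real parameters are then obtained from expansions in base $\theta$, which take the place of Kronecker's theorem in \citet{Cai}. From now on, an admissible vocabulary is fixed.

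\subsection{Invertible folding}

The fold $x\mapsto|x|$ is not injective. However, a thin strip in the plane can be folded by a homeomorphism, with the two halves lying side by side. After $n$ folds, one operation acts on $2^n$ parts of the strip. Unfolding then gives a periodic map.

\begin{lemma}\label{lem:fold}
Write a point as $(x,y,\xi)$, where $x,y$ are two of its coordinates and $\xi$ collects the rest. Let $Q(x,y,\xi)=(g(x),y+f(x,\xi),\xi)$, where
\begin{itemize}
\item $g$ is odd and nondecreasing, and $g(x+1)=g(x)+g(1)$;
\item $f$ is odd and $1$-periodic in $x$, and $|f|\le e^\ell$;
\item $g(x)=x$ and $f(x,\xi)=0$ for $|x|\le e^{-\ell}$.
\end{itemize}
If $Q$ agrees with an $\ell$-phrase on the slab $|x|\le3$, then $Q$ is an $\ell$-phrase.
\end{lemma}

A continuous piecewise linear function on $\R$ has \emph{size $\ell$} if it has at most $\ell$ pieces and its slopes, breakpoints and value at $0$ are at most $e^\ell$ in absolute value. When $j$ is fixed, $\hat x\in\R^{d-1}$ denotes the coordinates other than $x_j$.

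\begin{corollary}\label{cor:list}
The following maps are $\ell$-phrases.
\begin{enumerate}
\item $[x_i\leftarrow g(x_i)]$, where $g$ is nondecreasing and piecewise linear of size $\ell$.
\item $[x_i\leftarrow g(x_i)]$, where $g$ is continuous and nondecreasing, $g(x+h)=g(x)+h$, and $g$ has two affine pieces per period. The slopes, $|g(0)|$, $h$ and $1/h$ are assumed to be at most $e^\ell$.
\item $[x_i\leftarrow\exp(\cl_\ell x_i)]$ and $[x_i\leftarrow\ln\min(e^\ell,\max(e^{-\ell},x_i))]$.
\item $[x_j\leftarrow x_j+\mathsf p(\cl_{3/2}\hat x)]$, where $\mathsf p$ is a polynomial of degree at most $\ell$ with $|\mathsf p|\le e^\ell$ on $[-\frac32,\frac32]^{d-1}$.
\end{enumerate}
\end{corollary}

The step from piecewise linear to smooth maps occurs in (3). Two successive dyadic interpolants of the exponential differ by composition with a map of type (2).

\subsection{Smooth maps of one coordinate}

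Fix $i\ne j$ and write $\hat x=(x_i,\xi)$. For $f$ supported in $[-\frac32,\frac32]^{d-1}$, and for $g$ supported in $[-1,1]$ with $|g|\le1/3$, define
\begin{equation}\label{eq:fbar}
\bar f(x_i,\xi)=\sum_{k\in\Z}\big(f(x_i-8k,\xi)-f(8k+4-x_i,\xi)\big),\qquad
P_g(y)=\int_0^y\frac{dz}{1+g(z)}.
\end{equation}
Thus $\bar f$ is a row of copies of $f$ alternating with mirror copies.

\begin{lemma}\label{lem:smooth}
Let $f$ and $g$ range over smoothly bounded families on $\R^{d-1}$ and $\R$. Then $\len(F,R)\le R^{o(1)}$, uniformly over the families, for each of the following maps $F$:
\begin{enumerate}
\item $[x_j\leftarrow x_j+f(\cl_{3/2}\hat x)]$;
\item $[x_j\leftarrow x_j+\bar f(\hat x)]$, if $f$ is supported in $[-1,1]^{d-1}$;
\item $[x_j\leftarrow P_g(x_j)]$ and its inverse, if $g$ is supported in $[-1,1]$ and $|g|\le1/3$.
\end{enumerate}
\end{lemma}

\section{Proof of the construction Part 2}\label{sec:two}

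This part has three steps. We first implement layers, which carry one bit per cell. We then approximate a map with a single spatial scale by layers, and finally combine the scales.

\subsection{Approximate a layer by masking}

Let $f$ and $g$ be smooth and supported in $[-1,1]^{d-1}$ and $[-1,1]$, with $|f|\le1/2$ and $|g|\le1/3$. Define the \emph{cell map}
\begin{equation}\label{eq:cell}
\Theta_{f,g}=\big[x_j\leftarrow P_g^{-1}\big(P_g(x_j-f(\hat x))+f(\hat x)\big)\big].
\end{equation}
It is the identity where $f(\hat x)=0$. It is also the identity where $|x_j|\ge3/2$, since $P_g'=1$ outside $[-1,1]$. Hence it is a diffeomorphism supported in $B_{3/2}$. To first order in $f$, it moves $x$ by $f(\hat x)g(x_j)e_j$.

Let $Z$ be any subset of a coset of $8\Z^d$ in $\Z^d$. The \emph{layer} $\Theta^Z_{f,g}$ equals $z+\Theta_{f,g}(x-z)$ on $z+B_2$ for $z\in Z$, and is the identity elsewhere.

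\begin{lemma}\label{lem:layer}
Let $f,g$ be as above and range over smoothly bounded families. For each $\eta>0$ there is a constant $C$ such that, for all $Z$, $N\ge1$ and $\rho\in(0,1]$,
\[
\len(\Theta^Z_{f,g},N,\rho)\le CN^{d-1}\big(N+(N/\rho)^\eta\big).
\]
\end{lemma}

Here $N^{d-1}$ counts the rows. In each row, a shear made of $O(N)$ words lifts the unwanted cells out of the way. A periodic cell map is applied, and the shear is undone. The precision $\rho$ enters only through operations performed a bounded number of times per row.

\subsection{Approximate a single scale by layers}

We expand a vector field in local Fourier series and write the coefficients in binary. Each frequency and digit position gives a bounded number of layers. Composing the first $n$ layers leaves a residual smaller by a factor of order $n$.

\begin{lemma}\label{lem:step}
Let $\mathcal B$ be a smoothly bounded family of vector fields on $\R^d$. There are a smoothly bounded family $\mathcal B'$ and constants $C,n_0$ such that, for $U\in\mathcal B$, integers $n\ge n_0$ and $0<t\le1/n$,
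\[
\id+tU=\Theta_1\comp\cdots\comp\Theta_n\comp\Big(\id+\frac tnU'\Big),\qquad U'\in\mathcal B'.
\]
Here each $\Theta_k$ is a layer with $\|\Theta_k-\id\|_{C^1}\le Ctk^{-2}$, and its functions $f,g$ belong to smoothly bounded families determined by $\mathcal B$.
\end{lemma}

Iterating the lemma a fixed number of times gives the following bound.

\begin{proposition}\label{prop:single}
Let $\mathcal B$ be smoothly bounded and $\eta>0$. There is a constant $C$ such that, for $U\in\mathcal B$, $N\ge1$ and $\lambda,\delta\in(0,1]$ with $\Lip(\lambda U)\le1/2$,
\[
\len(\id+\lambda U,N,\lambda\delta)\le C\delta^{-\eta}N^{d-1}(N+\lambda^{-\eta}).
\]
\end{proposition}

The coefficient of $N^d$ depends only on the \emph{relative} error $\delta$. This is why the final bound has no logarithmic factor.

\subsection{Finish the construction}

We mollify the target at the scales $2^{-k}$, $0\le k\le K$, and apply Proposition~\ref{prop:single} to the transition from each scale to the next. Coarse scales need a small relative error but have few cells. Both the errors and the lengths form geometric series dominated by the finest scale.

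\begin{proposition}\label{prop:multi}
For $s>0$ there is $c_0=c_0(d,s)>0$ with the following property. Given $A,\Gamma,R\ge1$, there is a constant $C$ such that
\[
\len(\id+\mu u,R,C\mu2^{-sK})\le C2^{dK}
\]
whenever $K\ge1$ is an integer, $\|u\|_{C^s}\le A$, $2^{-\Gamma K}\le\mu\le\min(1,2^{(s-1)K})$, and
\begin{equation}\label{eq:small}
\mu\|u(x)-u(y)\|\le c_0\max(\|x-y\|,2^{-K}),\qquad\forall x,y\in\R^d.
\end{equation}
\end{proposition}

Theorem~\ref{th:main} follows from the case $\mu=1$ by cutting a path from $\id$ to $\Psi$ into short pieces. For Theorem~\ref{th:Lp}, we round the input to a fine grid and use a small $\mu$ to write $f(x)$ into its low digits. A periodic map then reads these digits.

\section{Conclusion}\label{sec:end}

Two piecewise linear flow maps give universal approximation in every dimension $d\ge2$. Their sentences have optimal length, up to a constant factor, for all the smoothness classes considered at once. The order of two fixed layers is thus an order-optimal binary code for smooth mappings, and it is decoded by running the layers.

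We have not tracked the dependence of the constants on $d$ and $s$. The proof also relies on exact algebraic relations between $a$ and $b$, so it does not cover perturbations of these words. It would be interesting to know whether a generic pair of such flow maps, when universal, attains the same order.

\begin{thebibliography}{99}\small
\bibitem[Akhmedov and Cohen(2015)]{AC} A. Akhmedov and M. P. Cohen. Existence and genericity of finite topological generating sets for homeomorphism groups. arXiv:1508.04604, 2015.
\bibitem[Andrist and Wold(2015)]{AW} R. B. Andrist and E. F. Wold. Free dense subgroups of holomorphic automorphisms. \emph{Math. Z.}, 280, 2015.
\bibitem[Bennett(1973)]{Bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.}, 17, 1973.
\bibitem[Cai(2024)]{Cai} Y. Cai. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. \emph{ICML}, 2024. arXiv:2305.12205.
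\bibitem[Cai and Tai(2026)]{CaiTai} Y. Cai and X.-C. Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.
\bibitem[Cheng et~al.(2026a)]{CLLS} J. Cheng, Q. Li, T. Lin and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
\bibitem[Cheng et~al.(2026b)]{CWW} Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem[Dawson and Nielsen(2006)]{DN} C. M. Dawson and M. A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.}, 6, 2006.
\bibitem[Duan and Cai(2023)]{DuanCai} Y. Duan and Y. Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903, 2023.
\bibitem[G\"unt\"urk and Li(2021)]{GL} C. S. G\"unt\"urk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
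\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem[Lupanov(1958)]{Lupanov} O. B. Lupanov. On a method of circuit synthesis. \emph{Izv. VUZ Radiofizika}, 1, 1958.
\bibitem[Mont\'ufar et~al.(2014)]{Montufar} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. \emph{NeurIPS}, 2014.
\bibitem[Ou et~al.(2024)]{OSB} W. Ou, P. Schenkel and H. B\"olcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.
\bibitem[Rouhvarzi and Kratsios(2025)]{RK} H. Rouhvarzi and A. Kratsios. Autonomous-flow-based generation. arXiv:2511.09902, 2025.
\bibitem[Subbiah(1983)]{Subbiah} S. Subbiah. A dense subsemigroup of $S(R)$ generated by two elements. \emph{Fund. Math.}, 117:85--90, 1983.
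\bibitem[Telgarsky(2016)]{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Walther(1971)]{Walther} J. S. Walther. A unified algorithm for elementary functions. \emph{AFIPS Spring Joint Computer Conference}, 1971.
\bibitem[Yarotsky(2017)]{Yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\bibitem[Zhang et~al.(2023)]{ZLZ} S. Zhang, J. Lu and H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. \emph{ICML}, 2023. arXiv:2301.12353.
\end{thebibliography}

\appendix

\section{Additional lemmas}

Lemma~\ref{lem:closure}, which is proved below from Lemma~\ref{lem:comp} alone, is used throughout without further mention. A quarter turn in a coordinate plane is a product of three linear shears. Hence, for an admissible vocabulary, every signed permutation matrix of determinant one is a phrase.

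\begin{lemma}\label{lem:PL}
Let $g$ be piecewise linear of size $\ell$ and let $i\ne j$. Then $[x_j\leftarrow x_j+g(x_i)]$ is an $\ell$-phrase. If all slopes of $g$ lie in $\theta^\Z\cap[e^{-\ell},e^\ell]$, then so is $[x_i\leftarrow g(x_i)]$.
\end{lemma}

\begin{proof}
For a homeomorphism $h$ of $\R$ we have
\begin{equation}\label{eq:conj}
[x_i\leftarrow h(x_i)]\comp[x_j\leftarrow x_j+tx_i]\comp[x_i\leftarrow h^{-1}(x_i)]\comp[x_j\leftarrow x_j-tx_i]
=[x_j\leftarrow x_j+t(h(x_i)-x_i)].
\end{equation}
Taking $h=\sigma_{1,\theta}$ gives the shears by multiples of $\ReLU(x_i)$. The first claim follows, because $g$ is an affine function plus a combination of translates of $\ReLU$.

For the second claim, let $z_1<\dots<z_n$ be the breakpoints and $\alpha_0,\dots,\alpha_n$ the slopes. Then $g$ is the affine map of its leftmost piece, followed by the maps
\begin{equation}\label{eq:PL}
y\mapsto g(z_k)+\sigma_{1,\alpha_k/\alpha_{k-1}}(y-g(z_k)),\qquad k=1,\dots,n.
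\end{equation}
All of these are $\ell$-phrases by (A1).
\end{proof}

\begin{lemma}[One fold]\label{lem:onefold}
There is $C_0=C_0(\theta)\ge3$ such that, for every $L\ge2$, some homeomorphism $\Phi$ of the plane satisfies, for $|y|\le1$,
\[
\Phi(x,y)=\begin{cases}(x,y+2),&2\le x\le L,\\(-x,-y-2),&-L\le x\le-2,\end{cases}
\qquad \|\Phi(x,y)\|\le C_0\quad\text{if }|x|\le2.
\]
Acting on any two coordinates of $\R^d$, both $\Phi$ and $\Phi^{-1}$ are $(2+\ln L)$-phrases.
\end{lemma}

\begin{proof}
Put $\alpha=2/(\theta-1)$ and $\sigma=\sigma_{1/\theta,1}$. Let $H$ be the smallest number of the form $\theta^n-1$, $n\in\Z$, with $H\ge\theta\alpha(L+2)$. Put $u(y)=y+H\cl_1(y)$. Let $v$ be continuous, equal to $-2(y+2)$ for $y\le-1$, zero for $y\ge1$, and affine in between.

Define $\Phi$ by the six steps in the first column below. The other columns follow a point $(x,y)$ with $|y|\le1$.
\[
\begin{array}{l|l|l}
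\text{step}&2\le x\le L&-L\le x\le-2\\\hline
Y\leftarrow Y+X+2\cl_1(X)&(x,\ x+y+2)&(x,\ x+y-2)\\
X\leftarrow X+2\ReLU(-Y-2)&(x,\ x+y+2)&(-x-2y,\ x+y-2)\\
Y\leftarrow u(Y)&(x,\ x+y+2+H)&(-x-2y,\ x+y-2-H)\\
Y\leftarrow\sigma^{-1}(\sigma(Y)+\alpha X)-(\alpha+1)X&(x,\ y+2+H)&(-x-2y,\ -y-2-H)\\
Y\leftarrow u^{-1}(Y)&(x,\ y+2)&(-x-2y,\ -y-2)\\
X\leftarrow X+v(Y)&(x,\ y+2)&(-x,\ -y-2)
\end{array}
\]
At the fourth step, $0\le X\le L+2$ in both columns. That step gives $Y-X$ if $Y\ge0$ and $Y+X$ if $Y\le-\theta\alpha X$, which justifies its entries.

If $|x|\le2$, then $|X|\le8$ and $|Y|\le5$ after two steps. After four steps, $|Y|\le H+C$ with $C=5+8(\theta\alpha+\alpha+1)$. After five steps, $|Y|\le C$. The bound $C_0$ follows.

Each step and its inverse is a $(2+\ln L)$-phrase by Lemma~\ref{lem:PL}, since the slopes of $u$ are $1,\theta^n,1$.
\end{proof}

\begin{lemma}[Binary expansion]\label{lem:expand}
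Let $\mathcal B$ be a smoothly bounded family of vector fields. There are indices $j_k$ and smooth functions $f_k,g_k$, $k\ge1$, supported in $[-1,1]^{d-1}$ and $[-1,1]$, with the following properties. The family $(g_k)$ is smoothly bounded, $|g_k|\le1/3$, and $\|f_k\|_{C^r}\le C_rk^{-2}$ for every $r$. Every $U\in\mathcal B$ can be written as
\[
U=\sum_{k\ge1}X_k,\qquad X_k(x)=\sum_{z\in Z_k}f_k(\hat x-\hat z)\,g_k(x_{j_k}-z_{j_k})\,e_{j_k},
\]
where the hat omits coordinate $j_k$, and $Z_k=Z_k(U)$ is a subset of a coset of $8\Z^d$.
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty((-1,1))$ with $\sum_{n\in\Z}\chi(x-n)^2=1$. Let $\psi_n(x)=\chi(x)\cos(\pi nx)$ for $n\ge0$ and $\psi_n(x)=\chi(x)\sin(\pi nx)$ for $n<0$. Expand $U_j(x+z)\prod_i\chi(x_i)$ in a real Fourier series on $B_1$, multiply by $\prod_i\chi(x_i)$, translate back and sum over $z\in\Z^d$. This gives
\[
U_j(x)=\sum_{z\in\Z^d}\sum_{\nu\in\Z^d}c_{z,j,\nu}\prod_i\psi_{\nu_i}(x_i-z_i).
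\]
By integration by parts, $A_\nu=e^{-\|\nu\|}+\sup_{U,z,j}|c_{z,j,\nu}|$ decays faster than every power of $\|\nu\|$. Put $A_*=\max_\nu A_\nu$, and write $c_{z,j,\nu}=\pm A_\nu\sum_{n\ge1}\epsilon_n2^{-n}$ with digits $\epsilon_n\in\{0,1\}$.

Group the terms by $j$, $\nu$, $n$, the sign, and the class of $z$ modulo $8$. For each group, take
\[
g=\tfrac13\sqrt{A_\nu/A_*}\;\psi_{\nu_j},\qquad
f(\hat x)=\pm3\sqrt{A_\nu A_*}\;2^{-n}\prod_{i\ne j}\psi_{\nu_i}(x_i),
\]
and let $Z$ consist of the $z$ in the class whose coefficient has the given sign and $n$-th digit $1$. Enumerate the groups by increasing $\|\nu\|+n$. The $k$-th group has $\|\nu\|+n\ge ck^{1/(d+1)}$, which gives the stated bounds and absolute convergence.
\end{proof}

\section{Proofs of lemmas and propositions}

\subsection{Proof of Lemmas~\ref{lem:comp} and~\ref{lem:closure}}

For Lemma~\ref{lem:comp}, let $\Phi_i$ be a sentence within $\rho_i$ of $F_i$ on $B_{R'}$. Let $y_0\in B_R$, $y_k=\Phi_k(y_{k-1})$, and $F_{i,k}=F_{i+1}\comp\cdots\comp F_k$, with $F_{k,k}=\id$. Then
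\[
y_k-F_{0,k}(y_0)=\sum_{i=1}^k\big(F_{i,k}(\Phi_i(y_{i-1}))-F_{i,k}(F_i(y_{i-1}))\big).
\]
If $y_0,\dots,y_{k-1}\in B_{R'}$, the right side has norm at most $\Lambda\sum_i\rho_i\le1$, so $y_k\in B_{R'}$. Induction on $k$ proves the lemma.

In Lemma~\ref{lem:closure}(1), all partial compositions have Lipschitz constant and value at $0$ bounded by $\exp(\ell^{O(1)})$. For $q\ge\ell$, apply Lemma~\ref{lem:comp} with $R=e^q$ and $R'=1/\rho_i=\exp(q^{c'})$, where $c'$ is a large constant. The total length is $q^{O(1)}$. For (2), use the hypothesis at $q+1$ and the inequality $2e^{-q-1}\le e^{-q}$.\qed

\subsection{Proof of Proposition~\ref{prop:adm}}

In this proof, juxtaposition denotes the usual composition $\circ$.

(1) \emph{Digit expansions.} Let $T(t)$ be $[x_i\leftarrow x_i+t]$ or $[x_i\leftarrow x_i+tx_j]$, and let $D=[x_i\leftarrow\theta x_i]$. Suppose that $D^{\pm1}$ and $T(\pm t_0)$ are sentences for some $t_0>0$. Since $DT(t)D^{-1}=T(\theta t)$, we have
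\[
T\Big(t_0\sum_{k=-n}^n\epsilon_k\theta^k\Big)
=D^{-n}\,T(t_0)^{\epsilon_{-n}}\,D\,T(t_0)^{\epsilon_{-n+1}}\cdots D\,T(t_0)^{\epsilon_n}\,D^{-n}.
\]
For integer digits $|\epsilon_k|\le\theta$, this is a sentence of length $O(n)$. The greedy expansion approximates every $|t|\le t_0\theta^n$ within $t_0\theta^{-n}$. Therefore $T(t)$ is an $\ell$-phrase for $|t|\le e^\ell$.

The set $V_1$ contains $T(\pm1)$ of both kinds and the maps $\sigma_{e^{\pm1},1}$, $\sigma_{1,e^{\pm1}}$ in each coordinate. This gives (A1) with $\theta=e$, and \eqref{eq:conj} gives (A2). We turn to $W$.

(2) \emph{The sentences over $W$ form a group.} In the $(x_1,x_2)$-plane, $a^3$ is $\kappa^{-3}$ times a quarter turn, and $a^6=-\kappa^{-6}I$. The map $b^{d-1}$ replaces each $x_i$, $i\ge2$, by $1+(-1)^dx_i$. Hence $b^m$ applies $\sigma_{1,3}$ to $x_1$. It fixes the other coordinates if $d$ is odd, and adds $2$ to each of them if $d$ is even. Since
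\[
\sigma_{1,\beta}(-c\,\sigma_{1,\beta}(x))=-c\beta x\qquad(\beta,c>0),
\]
the map $b^ka^6b^k$ is affine for every $k\ge1$.

Let $d$ be even and $F=a^3ba^6b$. The linear part $M$ of $F$ is a monomial matrix with determinant $\kappa^{-18}3^{1/m}=1$. Its permutation is the product of $(1\,2)$ and the square of the cycle $(2\,\cdots\,d)$. That cycle has odd length, so the product is a $d$-cycle. Thus $M^d=(-1)^{d-1}(\det M)I=-I$. It follows that $F^d$ is a point reflection and $F^{2d}=\id$.

Let $d$ be odd and $F=a^3b^ma^6b^m$. This map fixes $x_3,\dots,x_d$. In the plane it is linear, with trace $0$ and determinant $3\kappa^{-18}=\kappa^{18(m-1)}$, so $F^2=-\kappa^{18(m-1)}I$ there. Since $m-1$ is odd, $a^{18(m-1)}F^2=\id$.

In both cases a sentence containing $a$ and $b$ equals the identity. Its cyclic shifts show that $a^{-1}$ and $b^{-1}$ are sentences. Call the resulting group $G$.

(3) \emph{Leaky-ReLUs, dilations and translations.} We claim that $\Sigma=[x_1\leftarrow\sigma_{1,9}(x_1)]$ lies in $G$. For odd $d$, it is $b^{2m}$. For even $d$, note that $a^{18m}$ is $I/3$ in the plane. Hence $a^{-18m}b^ma^{18m}b^{-m}$ is the translation by $4e_2$. Its conjugates by powers of $b$ are the translations by $4e_i$, $i\ge2$. Removing them from $b^{2m}$ leaves $\Sigma$.

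Next, $a^6\Sigma a^{-6}=[x_1\leftarrow\sigma_{9,1}(x_1)]$. So $G$ contains $D_1=[x_1\leftarrow9x_1]$ and $D_2=a^3D_1a^{-3}=[x_2\leftarrow9x_2]$. Moreover, $b^{d-1}D_2b^{1-d}=[x_2\leftarrow9x_2-8]$. Hence $G$ contains a nonzero translation along $e_2$, and conjugation by $a^3$ gives one along $e_1$.

(4) \emph{Linear shears.} The map $b^ma^6b^ma^{-6}$ is affine with linear part $\mathrm{diag}(3,1,\dots,1)$. Multiplying the matrices shows that $H=a^{-1}(b^ma^6b^ma^{-6})a^2$ has linear part
\[
\kappa^{-1}\begin{pmatrix}\sqrt3&-2\\0&\sqrt3\end{pmatrix}\oplus I_{d-2}.
\]
Consequently,
\[
E=HD_1H^{-1}D_1^{-1}=\big[x_1\leftarrow x_1+\tfrac{16}{\sqrt3}x_2+\text{const}\big],\qquad
D_2^{-1}ED_2E^{-1}=\big[x_1\leftarrow x_1+\tfrac{128}{\sqrt3}x_2\big].
\]
Conjugation by $a^3$ gives a nontrivial linear shear of $x_2$ by $x_1$. Now (A2) follows from (3) and \eqref{eq:conj}. By (1) with $\theta=9$, the translations and shears in (A1) that involve only $x_1,x_2$ are $\ell$-phrases. In particular, the quarter turn $J$ of this plane is a phrase. The leaky-ReLUs of $x_1$ in (A1) are sentences of length $O(\ell)$.

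(5) \emph{The other coordinates.} Let $S(x)=(x_1,(-1)^dx_d,x_2,\dots,x_{d-1})$. As in \citet{DuanCai}, we shift into a half-space where the activation is the identity:
\[
S(x)=b(x-Re_1)+Re_1-e_2,\qquad x\in B_R.
\]
Thus $S$ is a phrase. The maps $J$ and $S$ generate a finite group of signed permutation matrices that realizes every permutation of the coordinates. Conjugating by its elements gives all of (A1).\qed

\subsection{Proof of Lemma~\ref{lem:fold}}

By periodicity, $\Lip Q$, $\|Q(0)\|$ and $t=g(1)$ are at most $\exp(\ell^{O(1)})$. Fix $q\ge\ell$. It suffices to find a $q$-phrase equal to $Q$ on $B_{e^q}$.

Let $n=\lceil q/\ln2\rceil$ and fix $\beta\in\theta^\Z$ with $\beta\ge2C_0$. Let $w_0$ be the largest power of $\theta$ not exceeding $e^{-\ell}$, and put $w_k=\beta^{-k}w_0$. Let $w$ be the largest power of $\theta$ with $we^q\le w_n/2$. Define
\[
Q_w(x,y,\xi)=(g(x),y+wf(x,\xi),\xi),\qquad
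S_k=\{|x|\le2^k+2,\ |y|\le w_k/2\}.
\]
Multiplication of $y$ by $w$ conjugates $Q$ to $Q_w$ and sends $B_{e^q}$ into $S_n$. By hypothesis, $Q_w$ agrees on $S_0$ with a $q$-phrase $Q'$.

Take $\Phi$ from Lemma~\ref{lem:onefold} with $L=(1+t)(2^n+2)/w_n$. Put $\Phi_k(x,y)=w_k\Phi(x/w_k,y/w_k)$, keeping $\xi$ fixed. We claim that
\[
\Phi_k\circ Q_w=Q_w\circ\Phi_k\quad\text{on }S_k,\qquad1\le k\le n.
\]
If $|x|\le2w_k$, then $Q_w$ fixes both the point and its image under $\Phi_k$, because $C_0w_k\le e^{-\ell}$. If $|x|\ge2w_k$, then $g(x)$ has the sign of $x$, $2w_k\le|g(x)|\le t(2^n+2)$, and $|y+wf|\le w_k$. Both sides then equal $\pm(g(x),\,y+wf(x,\xi)+2w_k)$, where $\pm$ is the sign of $x$. For negative $x$ this uses the oddness of $g$ and $f$. The claim follows.

Let $\Xi_k=\Phi_k\comp[x\leftarrow x-2^{k-1}]$ and $\Xi_k'=\Phi_k\comp[x\leftarrow x-2^{k-1}t]$. Periodicity gives $\Xi_k'\circ Q_w=Q_w\circ\Xi_k$ on $S_k$. On $\Phi_k(S_k)$ we have $-1\le x\le2^k+2$ and $|y|\le C_0w_k\le w_{k-1}/2$. Hence $\Xi_k(S_k)\subset S_{k-1}$, and
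\[
Q_w=\Xi_n\comp\cdots\comp\Xi_1\comp Q'\comp(\Xi_1')^{-1}\comp\cdots\comp(\Xi_n')^{-1}\quad\text{on }S_n.
\]
Since $\ln L$ and $\ln(1/w)$ are $q^{O(1)}$, this is a composition of $O(q)$ many $q$-phrases. Undoing the scaling of $y$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:list}}

(1) We first obtain slopes outside $\theta^\Z$. Given $1\le t\le(1+\theta)/2$, choose $\gamma\in[\frac14,\frac12]$ with $t=2\gamma+\theta(1-2\gamma)$. Let $g(0)=0$, and let $g$ have slope $1$ on $[-\gamma,\gamma]+\Z$ and slope $\theta$ elsewhere. By Lemmas~\ref{lem:PL} and~\ref{lem:fold}, $g$ defines a phrase. Also $|g(x)-tx|\le\theta$.

Put $h=\sigma_{\theta^{-2n},1}$. The function
\[
x\mapsto\theta^{-n}(h^{-1}\circ g\circ h)(\theta^nx)
\]
equals $x$ on $[-\theta^n/4,0]$ and is within $\theta^{1-n}$ of $tx$ on $[0,\infty)$. Taking $n=O(q)$ shows that $\sigma_{1,t}$ defines a phrase. Conjugation by a half turn gives $\sigma_{t,1}$.

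Every positive number is a power of $\theta$ times a bounded power of such a $t$. Hence $\sigma_{\alpha,\beta}$ defines an $\ell$-phrase for all $\alpha,\beta\in[e^{-\ell},e^\ell]$. Formula \eqref{eq:PL} now proves (1) when all slopes are at least $e^{-\ell}$. For a general nondecreasing $g$, apply this case to $g(x)+e^{-2q}x$.

(2) The graph of $g$ is point-symmetric about the midpoint of each piece. After scalings and translations, we may assume that $h=1$ and $g$ is odd. For small $\gamma$, define $g_\gamma$ on $[0,1]$ by
\[
g_\gamma(x)=\gamma+(1-2\gamma)\,g\Big(\frac{x-\gamma}{1-2\gamma}\Big)\quad\text{on }[\gamma,1-\gamma],
\]
and by $g_\gamma(x)=x$ otherwise. Extend it by $g_\gamma(x+1)=g_\gamma(x)+1$. This function is odd and nondecreasing, and $|g_\gamma-g|\le Ce^\ell\gamma$. For $\gamma=e^{-O(q)}$, it defines a $q$-phrase by (1) and Lemma~\ref{lem:fold}. This proves (2).

(3) Let $E_k:\R\to(0,\infty)$ be the piecewise linear interpolant of $\exp$ at the nodes $2^{-k}\Z$. Both $E_k$ and $E_{k+1}$ satisfy $E(x+2^{-k})=e^{2^{-k}}E(x)$. Therefore $g_k=E_k^{-1}\circ E_{k+1}$ commutes with translation by $2^{-k}$. It fixes these nodes and has two pieces per period, with slopes in $[1/e,e]$. By (2), $g_k$ and $g_k^{-1}$ define $(k+2)$-phrases. We have
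\[
E_n=E_0\circ g_0\circ\cdots\circ g_{n-1}.
\]
Each $g_k$ preserves $[-\lceil\ell\rceil,\lceil\ell\rceil]$. On this interval and its image, $E_0$ and $E_0^{-1}$ agree with increasing piecewise linear functions of size $O(\ell)$. Finally, $|E_n-\exp|\le e^{\ell+1}2^{-n}$ on this interval, and $|E_n^{-1}-\ln|\le2^{-n}$. Precomposing with the clamps and taking $n=O(q)$ proves (3).

(4) Write $\mathsf p(\hat x)=\sum_\nu c_\nu\prod_{i\ne j}(x_i+3)^{\nu_i}$. There are $\ell^{O(1)}$ terms. Markov's inequality, $\max|u'|\le\ell^2\max|u|$ on $[-1,1]$ for polynomials of degree at most $\ell$, bounds all derivatives of $\mathsf p$ at $0$ by $\exp(\ell^{O(1)})$. Hence $|c_\nu|\le\exp(\ell^{O(1)})$.

The constant term is a translation. For another term, choose $k$ with $\nu_k\ge1$. Replace every $x_i$, $i\ne j$, by $\ln(x_i+3)$. Then replace $x_k$ by $\sum_{i\ne j}\nu_ix_i$, and then by its exponential. Add $c_\nu x_k$ to $x_j$ and undo the preceding steps. For $\hat x\in[-2,2]^{d-1}$, the truncated functions in (3), at level $O(\ell)$, perform these steps exactly.

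We obtain an $\ell$-phrase equal to $[x_j\leftarrow x_j+\mathsf p(\hat x)]$ whenever $\hat x\in[-2,2]^{d-1}$. Conjugate it by the homeomorphism $\hat x\mapsto\cl_{3/2}\hat x+\epsilon\hat x$, where $\epsilon=\exp(-q^{c'})$ and $c'$ is a large constant. The result is a $q$-phrase within $e^{-q}$ of the required map on $B_{e^q}$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

We use Jackson's theorem: on a fixed cube, a $C^r$ function $f$ is within $C_r\|f\|_{C^r}\ell^{-r}$ of a polynomial of degree at most $\ell$.

(1) Choose a polynomial of degree at most $\ell=R^{o(1)}$ within $1/(2R)$ of $f$ on $[-\frac32,\frac32]^{d-1}$. By Corollary~\ref{cor:list}(4), the required length is at most $(\ell+\ln R)^{O(1)}=R^{o(1)}$.

(2) Let $\omega(\hat x)=\prod_{k\ne j}(\frac94-x_k^2)$. The functions $f/\omega$, extended by zero, are smoothly bounded. Approximate $f/\omega$ by a polynomial and multiply by $\omega$. This gives a polynomial $\mathsf p$ of degree at most $\ell=R^{o(1)}$ such that $f_1=\mathsf p\circ\cl_{3/2}$ is supported in $[-\frac32,\frac32]^{d-1}$ and $|f-f_1|\le1/(2R)$. The summands in \eqref{eq:fbar} have disjoint supports, so $|\bar f-\bar f_1|\le1/(2R)$.

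In the variable $x=(x_i-2)/8$, the function $\bar f_1$ is odd and $1$-periodic, and vanishes for $|x|\le1/16$. For $|x|\le3$, it is a sum of boundedly many translates and mirror images of $f_1$. Corollary~\ref{cor:list}(4) and Lemma~\ref{lem:fold} show that the shear by $\bar f_1$ is an $\ell$-phrase. We conclude as in (1).

(3) Let $P$ be $P_g$ or $P_g^{-1}$. Since $\frac34\le P_g'\le\frac32$, the functions $P-\id$, $P^{-1}-\id$ and $\ln P'$ are smoothly bounded and unchanged by precomposition with $\cl_{3/2}$. By (1) and (A1), the shears by $P$, $-P^{-1}$ and $\ln P'$ all have cost $R^{o(1)}$.

Write $y=x_j$, let $z$ be another coordinate, and put $\epsilon=R^{-4}$. Apply in order
\[
z\leftarrow\epsilon(z+2R)P'(y),\qquad z\leftarrow z+P(y),\qquad
y\leftarrow y-P^{-1}(z),\qquad(y,z)\leftarrow(z,-y/\epsilon-2R).
\]
On $B_R$, the first step is a translation, a logarithm, the shear by $\ln P'$, an exponential and a scaling, with truncation level $O(\ln R)$. The last step consists of a quarter turn, a scaling and a translation. By \eqref{eq:poly}, the whole composition costs $R^{o(1)}$ at accuracy $1/(2R)$.

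For $|z|\le R$, Taylor's formula gives
\[
P^{-1}\big(P(y)+\epsilon(z+2R)P'(y)\big)=y+\epsilon(z+2R)+O(\epsilon^2R^2).
\]
So the composition sends $(y,z)$ to $(P(y)+O(\epsilon R),\,z+O(\epsilon R^2))$. This error is below $1/(2R)$ for large $R$. Smaller $R$ are covered by the monotonicity of $\len(F,R)$.\qed

\subsection{Proof of Lemma~\ref{lem:layer}}

Cells centered outside $B_{N+2}$ do not meet $B_N$, so assume $Z\subset B_{N+2}$. Fix $i\ne j$ and divide $Z$ into $O(N^{d-1})$ rows parallel to $e_i$. The layer is the composition of the layers of its rows. Every partial composition is itself a layer, so it has a bounded Lipschitz constant and moves points by at most $4$.

By Lemma~\ref{lem:comp}, it suffices to approximate one row on $B_{N+5}$ within $c\rho N^{1-d}$, using $O(N)+(2N/\rho)^{o(1)}$ words. After conjugating by a translation, the row is a set $Z\subset8\Z e_i$ and the box is contained in $B_{N'}$, where $N'=2N+7$.

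Let $\bar\Theta$ be given by \eqref{eq:cell} with $\bar f$ in place of $f$. It is a composition of four maps from Lemma~\ref{lem:smooth}, and is the identity where $x_j\ge3/2$. Put $h(x)=\ReLU(2-|x|)$ and define the mask
\[
M=\Big[x_j\leftarrow x_j+(N'+2)\sum_{k\in Y}h(x_i-k)\Big],\qquad
Y=\{k\in4\Z:|k|\le N'+4,\ ke_i\notin Z\}.
\]
We claim that
\begin{equation}\label{eq:mask}
\Theta^Z_{f,g}=M\comp\bar\Theta\comp M^{-1}\quad\text{on }B_{N'}.
\end{equation}
All these maps change only $x_j$, and there are three cases.
\begin{itemize}
\item If $x_i$ is at distance more than $1$ from $4\Z$, then $\bar f(\hat x)=0$ and both sides fix $x$.
\item If $|x_i-k|\le1$ with $ke_i\in Z$, then $M$ is the identity on the line $x+\R e_j$, and $\bar\Theta$ acts there as the cell map centered at $ke_i$.
\item If $|x_i-k|\le1$ with $k\in Y$, then $M$ raises $x_j$ to at least $2$, where $\bar\Theta$ is the identity. Both sides fix $x$.
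\end{itemize}

Now $h(x)=\ReLU(x+2)-2\ReLU(x)+\ReLU(x-2)$. Hence a signed permutation of determinant one and two coordinate scalings conjugate $M$ to
\[
M_0=\Big[x_2\leftarrow x_2+\tau'\sum_{k=-n}^n\epsilon_k\ReLU(x_1-k\tau)\Big],
\qquad n=O(N),\quad\epsilon_k\in\{0,\pm1,\pm2\}.
\]
With $T=[x_1\leftarrow x_1+\tau]$ and $S=[x_2\leftarrow x_2+\tau'\ReLU(x_1)]$, we have
\[
M_0=T^{-n}\circ S^{\epsilon_{-n}}\circ T\circ S^{\epsilon_{-n+1}}\circ\cdots\circ T\circ S^{\epsilon_n}\circ T^{-n}.
\]
By (A2), $M_0$ and $M_0^{-1}$ are exact sentences of length $O(N)$, and their Lipschitz constants and values at $0$ are polynomial in $N$.

Apply \eqref{eq:poly} to \eqref{eq:mask}, including the conjugating maps, with $R$ of order $N^d/\rho$. Treat $M_0$ and $M_0^{-1}$ as single factors. They cost $O(N)$, and each of the boundedly many other factors costs $R^{o(1)}$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

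Take the expansion $U=\sum_kX_k$ of Lemma~\ref{lem:expand}. For $n_0$ large we have $|tf_k|\le1/2$, so the layer $\Theta_k=\Theta^{Z_k}_{tf_k,g_k}$ in direction $j_k$ is defined. Since $1/P_g'-1=g$, Taylor's formula gives
\[
P_g^{-1}(P_g(y-v)+v)=y+vg(y)+v^2r_g(v,y),\qquad|v|\le1/2.
\]
Each derivative of $r_g$ is bounded uniformly over the functions $g=g_k$. The cells of a layer are disjoint. Thus $\Theta_k=\id+t\tilde X_k$, where for every $r$
\[
\|\tilde X_k\|_{C^r}\le C_rk^{-2},\qquad\|\tilde X_k-X_k\|_{C^r}\le C_rtk^{-2}.
\]

Write $\Theta_1\comp\cdots\comp\Theta_k=\id+tY_k$. Then $Y_0=0$ and
\[
Y_k=Y_{k-1}+\tilde X_k\circ(\id+tY_{k-1}).
\]
We show by induction on $r$ that $\|Y_k\|_{C^r}$ is bounded independently of $k,t,U$. The case $r=0$ is immediate. In the chain rule of order $r$, the derivative $D^rY_{k-1}$ occurs linearly. The bounds of order $r-1$ therefore give
\[
1+\|Y_k\|_{C^r}\le(1+C_rk^{-2})(1+\|Y_{k-1}\|_{C^r}),
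\]
and the product of these factors converges.

It follows that
\[
\tilde X_k\circ(\id+tY_{k-1})-\tilde X_k=t\int_0^1\big(D\tilde X_k\circ(\id+vtY_{k-1})\big)Y_{k-1}\,dv
\]
has $C^r$ norm $O(tk^{-2})$. Summing over $k\le n$, and using $\sum_{k>n}\|X_k\|_{C^r}=O(1/n)$, we get
\[
\|U-Y_n\|_{C^r}\le C_r(t+1/n)\le2C_r/n.
\]
For $n_0$ large, $\Lip(tY_n)\le1/2$. Then $U'=n(U-Y_n)\circ(\id+tY_n)^{-1}$ satisfies the required identity, and these fields are smoothly bounded by \eqref{eq:chain}.\qed

\subsection{Proof of Proposition~\ref{prop:single}}

Fix an integer $M\ge3/\eta$ and let $n$ be a large integer. With $F_i=\id+\frac in\lambda U$, the target $F_n$ is the composition of the $n$ maps
\[
F_{i+1}\circ F_i^{-1}=\id+\frac\lambda n\,U\circ F_i^{-1},\qquad0\le i<n.
\]
The fields $U\circ F_i^{-1}$ are smoothly bounded by \eqref{eq:chain}. Apply Lemma~\ref{lem:step} to each map, then to its residual, and so on, $M$ times in all.

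This writes $\id+\lambda U$ as a composition of $Mn^2$ layers and $n$ residuals. Each residual is within $C\lambda n^{-M-1}$ of the identity in $C^1$. The sum of the $C^1$ distances of all factors from the identity is at most $C\lambda$, with $C$ independent of $n$. So all partial compositions have bounded Lipschitz constants and move points by a bounded distance.

Replace the residuals by the empty sentence. Replace the layers by sentences of accuracy $\rho=\lambda n^{-M-2}$ on $B_{N+C+1}$. By Lemma~\ref{lem:comp}, the error is at most $C'\lambda n^{-M}$. This is at most $\lambda\delta$ for $n=\lceil C''\delta^{-1/M}\rceil$ with $C''$ large.

Use Lemma~\ref{lem:layer} with exponent $\eta'=\min(\eta/2,1/(M+2))$. The length is at most
\[
Cn^2N^{d-1}\big(N+(Nn^{M+2}/\lambda)^{\eta'}\big)
\le Cn^3N^{d-1}\big(N+N^{2\eta'}+\lambda^{-2\eta'}\big).
\]
Since $n^3\le C\delta^{-\eta}$ and $2\eta'\le\min(1,\eta)$, this is the stated bound.\qed

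\subsection{Proof of Proposition~\ref{prop:multi}}

(1) \emph{Mollification.} Choose a smooth $\varphi$ supported in $B_1$, with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $\varphi_k(x)=2^{dk}\varphi(2^kx)$ and $u_k=u*\varphi_k$ for $k\ge0$, and let $u_{-1}=0$. Subtracting a Taylor polynomial of $u$ gives
\begin{equation}\label{eq:LP}
\|u-u_K\|_\infty\le C2^{-sK},\qquad\|D^r(u_k-u_{k-1})\|_\infty\le C_r2^{(r-s)k}\quad(r\ge0).
\end{equation}
Indeed, for $k\ge1$ the kernel $\varphi_k-\varphi_{k-1}$ and its derivatives annihilate polynomials of degree at most $\lfloor s\rfloor$. The case $k=0$ follows from the boundedness of $u$.

For $r\ge1$ we have $D^ru_k(x)=\int(u(x-y)-u(x))D^r\varphi_k(y)\,dy$. So \eqref{eq:small} gives
\begin{equation}\label{eq:der}
\mu\|D^ru_k\|_\infty\le c_0C_r'2^{(r-1)k},\qquad0\le k\le K,
\end{equation}
where $C_r'$ depends only on $r$ and $\varphi$. Choose $c_0$ so that $\Lip(\mu u_k)\le1/5$.

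(2) \emph{Factorization.} Let $\Psi_k=\id+\mu u_k$ and $G_k=\Psi_k\circ\Psi_{k-1}^{-1}$. Then $\Psi_K=G_0\comp\cdots\comp G_K$. All partial compositions are $\frac32$-Lipschitz, and $\Psi_k(B_R)\subset B_{R'-1}$ for a constant $R'$. Rescaling gives
\[
2^kG_k(2^{-k}x)=x+\lambda_kU_k(x),\qquad\lambda_k=\mu2^{(1-s)k},\qquad
U_k(x)=2^{sk}(u_k-u_{k-1})\big(\Psi_{k-1}^{-1}(2^{-k}x)\big).
\]
The field $U_k$ is $2^{sk}(u_k-u_{k-1})(2^{-k}\,\cdot)$ composed with the inverse of $\id+2^k\mu u_{k-1}(2^{-k}\,\cdot)$. By \eqref{eq:LP}, \eqref{eq:der} and \eqref{eq:chain}, these fields lie in one smoothly bounded family. Moreover,
\[
\Lip(\lambda_kU_k)\le\tfrac25\cdot\tfrac54=\tfrac12,\qquad2^{-(\Gamma+s)K}\le\lambda_k\le1.
\]

(3) \emph{Error and length.} Apply Proposition~\ref{prop:single} with
\[
N=2^kR'+1,\qquad\delta_k=\tfrac18\,2^{-(s+1)(K-k)},\qquad\eta=\min\Big(\frac1{2(s+1)},\frac1{\Gamma+s}\Big).
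\]
The scalings by $2^{\pm k}$ can be approximated within $2^{-O(K)}$, on boxes of radius $2^{O(K)}$, by $K^{O(1)}$ words. We therefore obtain a sentence approximating $G_k$ on $B_{R'}$ within
\[
\rho_k=2\cdot2^{-k}\lambda_k\delta_k=\tfrac14\,\mu2^{-sK}2^{k-K}.
\]
Since $\lambda_k^{-\eta}\le2^K$, its length is at most
\[
C2^{(K-k)/2}\,2^{(d-1)k}\,2^K+K^{O(1)}=C2^{dK}2^{-(d-3/2)(K-k)}+K^{O(1)}.
\]
As $d\ge2$, the lengths sum to $O(2^{dK})$. Also $\frac32\sum_k\rho_k\le\mu2^{-sK}\le1$. Lemma~\ref{lem:comp} and the first estimate in \eqref{eq:LP} complete the proof.\qed

\section{Proof of the main theorems}

The first two proofs apply to any admissible vocabulary. Together with Proposition~\ref{prop:adm}, they establish Theorems~\ref{th:main}, \ref{th:Lp} and~\ref{th:V}. Fix $R\ge1$ with $\Omega\subset B_R$.

\subsection{Proof of Theorem~\ref{th:main}}

(1) Let $\Psi^\circ=\Psi-\Psi(0)$. The maps $x\mapsto\Psi^\circ(tx)/t$, $0<t\le1$, extend to $t=0$ by the linear map $D\Psi(0)$. They and their inverses depend continuously on $t$ in $C^1$ on compact sets. Join $D\Psi(0)$ to $I$ through matrices of positive determinant, and join $\Psi^\circ$ to $\Psi$ by translations. We obtain a path $\Psi_t$ of $C^s$ diffeomorphisms from $\id$ to $\Psi$ with the same continuity.

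(2) Choose a smooth compactly supported $\chi$ equal to $1$ on $\bigcup_t\Psi_t(B_R)$. For a sufficiently fine partition $0=t_0<\dots<t_n=1$, the functions
\[
u_i=\chi\cdot\big(\Psi_{t_i}\circ\Psi_{t_{i-1}}^{-1}-\id\big)
\]
have finite $C^s$ norm and $\Lip u_i\le c_0$. On $B_R$ we have $\Psi=(\id+u_1)\comp\cdots\comp(\id+u_n)$. This factorization does not depend on $\varepsilon$.

(3) Apply Proposition~\ref{prop:multi} with $\mu=1$ to each factor, on a fixed larger box. For large $K$, Lemma~\ref{lem:comp} gives $\len(\Psi,R,C2^{-sK})\le C2^{dK}$. The smallest such $K$ with $C2^{-sK}\le\varepsilon$ gives length $O(\varepsilon^{-d/s})$.

(4) For $\Psi=\id+u\in\mathcal D^s$, use instead $n=\lceil1/c_0\rceil$ and $u_i=\frac1n\,u\circ(\id+\frac{i-1}nu)^{-1}$. Then $\Lip u_i\le1/n\le c_0$, and \eqref{eq:chain} bounds $\|u_i\|_{C^s}$ uniformly. So the constant is uniform on $\mathcal D^s$.\qed

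\subsection{Proof of Theorem~\ref{th:Lp}}

It suffices to reach error $O(\varepsilon)$ with length $O(2^{dK})$ when $\varepsilon=2^{-sK}$ and $K$ is a large integer. Put
\[
\gamma=\varepsilon^p,\qquad h=2^{-\max(s,2)K},\qquad\mu=h/(4A).
\]
Let $S$ be the continuous staircase with $S(x+1)=S(x)+1$ that vanishes on $[0,1-\gamma]$ and is affine on $[1-\gamma,1]$. Let $T$ be the $1$-periodic triangle wave equal to $x$ on $[-\frac14,\frac14]$ and to $\frac12-x$ on $[\frac14,\frac34]$. On vectors, both act coordinatewise.

By Corollary~\ref{cor:list}(2), $S$ defines a $K$-phrase, and $\id+T/2$ and its inverse define phrases. By \eqref{eq:conj}, the shears by $tT(nx_j)$ are $K$-phrases for $|t|\le2^{O(K)}$ and $1\le n\le2^{O(K)}$. Every $K$-phrase below has Lipschitz constant and value at $0$ bounded by $2^{O(K)}$. We always approximate it on a box containing the whole current image of $\Omega$. These boxes have radius $2^{O(K)}$, so each such step costs $K^{O(1)}$ words.

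(1) \emph{Write $f$ into the low digits.} Approximate in order the maps
\[
x\mapsto hS(x/h),\qquad\id+\mu f,\qquad x\mapsto x/h,
\]
with errors $\mu\varepsilon$, $C\mu\varepsilon$ and $\varepsilon$. Proposition~\ref{prop:multi} applies to the middle map, since $2^{-O(K)}\le\mu\le2^{-2K}$ and $2A\mu\le c_02^{-K}$ for large $K$. This gives a sentence $\Phi_0$ of length $O(2^{dK})$.

Let $\Omega_0$ be the set of $x\in\Omega$ with $S(x/h)\in\Z^d$. Then $|\Omega\setminus\Omega_0|=O(\gamma)$. The first step moves $x$ by at most $2h$, which changes $f(x)$ by $O(h^{\min(s,1)})=O(\varepsilon)$. Therefore
\[
\Phi_0(x)=S(x/h)+\frac{f(x)}{4A}+O(\varepsilon),
\qquad\text{and so}\qquad
4A\,T(\Phi_0(x))=f(x)+O(\varepsilon)\quad\text{on }\Omega_0.
\]

(2) \emph{Read one coordinate.} Let $\nu$ be a measure of mass $|\Omega|$ on $B_{R_1}$, where $1\le R_1\le2^{O(K)}$. Fix $i\ne j$ and $n=\lceil4R_1\rceil$. By Fubini's theorem, there is $\omega\in[0,1)$ such that $S(x_j/\gamma+\omega)$ is an integer outside a set of $\nu$-measure at most $\gamma|\Omega|$. Apply
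\[
x_j\leftarrow S(x_j/\gamma+\omega),\qquad x_j\leftarrow x_j+x_i/n,\qquad
x_i\leftarrow x_i-nT(x_j)+T(nx_j),\qquad x_j\leftarrow\gamma x_j.
\]
Outside the exceptional set, after the second step we have $nT(x_j)=x_i$ and $T(nx_j)=T(x_i)$. So the final $i$-th coordinate is $T(x_i)$, and the $j$-th coordinate is restored up to $3\gamma$. The composition is a $K$-phrase. Hence a sentence of length $K^{O(1)}$ is within $4\gamma$ of $[x_i\leftarrow T(x_i)]$ outside the exceptional set.

(3) \emph{Read all coordinates.} Append these sentences to $\Phi_0$ for $i=1,\dots,d$. Each time, take for $\nu$ the image of Lebesgue measure on $\Omega$ under the sentence built so far. Since $T$ is $1$-Lipschitz, the result is $T(\Phi_0(x))+O(\gamma)$ outside a subset of $\Omega$ of measure $O(\gamma)$.

Finally, append a sentence within $\varepsilon$ of $x\mapsto\cl_A(4Ax)$. The resulting sentence $\Phi$ has length $O(2^{dK})$ and satisfies $\|\Phi\|\le A+1$ on all of $\Omega$. Outside a set of measure $O(\gamma)$, it equals $f+O(\varepsilon)$. Thus $\|f-\Phi\|_{L^p(\Omega)}=O(\varepsilon+\gamma^{1/p})=O(\varepsilon)$.\qed

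\subsection{Proof of Theorem~\ref{th:lower}}

(1) Suppose $V=\{\phi\}$. Approximating a homothety that maps $\Omega$ into a small ball in its interior, we find $k\ge1$ with $\phi^k(\Omega)\subset\Omega$. Every sentence then maps $\Omega$ into the compact set $\bigcup_{0\le i<k}\phi^i(\Omega)$. So large translations cannot be approximated.

(2) For each integer $k\ge1$, divide a fixed cube in $\Omega$ into $k^d$ equal cubes. In each of them place a rescaled copy of one smooth bump, of height $c_1k^{-s}$ and direction $e_1$. For small $c_1$, every sum $u$ of a subset of the bumps has $\|u\|_{C^s}\le1$. If $s\ge1$, then also $\id+u\in\mathcal D^s$.

A Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^ne^{-n/8}$ elements. A greedy choice therefore gives at least $e^{k^d/8}$ subsets, any two of which differ in at least $k^d/4$ bumps. The corresponding sums are $c_2k^{-s}$-separated, both uniformly and in $L^p(\Omega)$.

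Take the largest $k$ with $c_2k^{-s}>2\varepsilon$. These targets require distinct sentences, and there are at most $(|V|+1)^L$ sentences of length at most $L$. Hence $L\ln(|V|+1)\ge k^d/8\ge c\,\varepsilon^{-d/s}$.\qed

\section{Vocabulary for the line}\label{app:line}

For completeness, we treat $d=1$ by the classical device of storing a dense sequence in one generator.

\begin{proposition}
There are two smooth flow maps of $\R$ whose sentences approximate every member of $\Diff(\R)$ uniformly on compact sets.
\end{proposition}

\begin{proof}
Let $(\Psi_k)$ be a sequence of smooth increasing diffeomorphisms that is dense for locally uniform convergence, with each term repeated infinitely often. We construct a smooth $h$ with $h'>0$, starting from $h=\id$ on $(-\infty,r_1]$, where $r_1=1$.

Suppose $h$ is defined on $(-\infty,r_k]$ with $r_k\ge k$. Choose positive integers $m_k,n_k$ such that $\Psi_k(-k)+m_k>r_k+1$ and $h(-k)+n_k>h(r_k)+1$. Define
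\[
h(\Psi_k(x)+m_k)=h(x)+n_k,\qquad|x|\le k.
\]
Fill the gap smoothly with positive derivative, and put $r_{k+1}=\Psi_k(k)+m_k$.

The resulting $h$ is a diffeomorphism of $\R$. The maps $a(x)=x-1$ and $b(x)=h^{-1}(h(x)+1)$ are the time-one flow maps of $-1$ and $1/h'$. They satisfy $a^{m_k}\circ b^{n_k}=\Psi_k$ on $[-k,k]$.
\end{proof}

In contrast, suppose that all words are increasing maps of $\R$ with finitely many affine pieces. A sentence of length $L$ then has $O(L)$ pieces. Its uniform distance on $[1,2]$ from the diffeomorphism $x+x^3$ is at least $cL^{-2}$. So the assumption $d\ge2$ in Theorem~\ref{th:main} cannot be removed for such vocabularies.

\end{document}
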